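\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\tZ}{\tilde{Z}}

\begin{document}

\title{A short convergence proof for resilient distributed resource allocation under false data injection attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the convergence theorem of Cai, Nan and Gao on distributed resource allocation under false data injection (FDI) attacks. The costs are strongly convex with Lipschitz gradients, and the graph is undirected and connected. The lumped disturbance, formed by the attacks and the unknown nonlinear terms, has a time derivative bounded by $\delta$. Then a linear extended state observer with gain $w_0$ leaves an ultimate allocation error of $O(\delta/w_0)$. The proof rests on one identity: a sum of the three error variables obeys a stable first-order equation, driven only by the disturbance and by terms that the Euclidean energy already dissipates. The square of this sum, added to the energy, is a strict Lyapunov function. No converse Lyapunov theorem or earlier convergence result is used. The same argument covers nonlinear observers that satisfy the original Lyapunov condition. An example shows that the order $1/w_0$ is exact for the linear observer.
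\end{abstract}

\section{Introduction}
In distributed resource allocation, agents share a fixed amount of a resource at minimum total cost while talking only to their neighbors. Yi, Hong and Liu \cite{Yi} gave an initialization-free continuous-time algorithm for this problem. Cai, Nan and Gao \cite{Cai} studied it under false data injection (FDI) attacks and equipped each agent with an extended state observer (ESO) \cite{Han}. Their main theorem \cite[Theorem 2]{Cai} concerns strongly convex costs with Lipschitz gradients, an undirected connected graph, and disturbances with bounded derivatives. It states that a linear ESO with gain $w_0$ gives
\begin{equation*}
\limsup_{t\to\infty}\|X(t)-X^*\|=O(1/w_0),
\end{equation*}
where $X$ is the allocation and $X^*$ is the optimum.

The proof in \cite{Cai} has several layers. Exponential convergence without attacks is imported from \cite[Theorem 4.3]{Yi}. A converse Lyapunov theorem \cite[Theorem 4.14]{Khalil} then supplies a Lyapunov function, and a cascade lemma connects the algorithm to the observer. The difficulty lies in the imported result, because the Euclidean energy dissipates only part of the state. In \cite{Yi}, this is overcome by separating consensus and disagreement coordinates and balancing several parameters in a Lyapunov function. Related constructions for other algorithms appear in \cite{Kia,Nian,Li}. For two-block saddle flows, Qu and Li \cite{Qu} use a cross term and a Schur complement, and Gokhale \textit{et al.} \cite{Gokhale} extend this approach to redundant constraints. These two results need a strongly monotone primal block, and the three-block system considered here is not of that form.

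This paper replaces all of these layers by one short computation. Its contributions are as follows.

1) The sum $S=\tX+\tL+\bL\tZ$ of the allocation error, the multiplier error and the Laplacian of the auxiliary error is shown to satisfy $\dot S=-S+r$. The remainder $r$ contains only dissipated terms and the disturbance. This yields a strict Lyapunov function made of two squares, with one explicit weight (Lemma~\ref{lem}).

2) The three theorems of \cite{Cai} are deduced under their original assumptions, each in a few lines (Theorems~\ref{th1}--\ref{th3}). The main one, Theorem~\ref{th2}, holds for every initial state and all positive observer gains.

3) As a supplement, the assumption on the time derivative of the nonlinear terms is removed when these terms are globally Lipschitz, the ESO is linear and $w_0$ is large (Theorem~\ref{th4}).

Several ingredients are known. Squares of sums of errors are added to the energy in \cite{Yi,Nian}. Strengthening a storage function by a detectability term is the idea of Arcak and Teel \cite{Arcak}. Projection onto the range of the constraint matrix is used in \cite{Gokhale}. The observer estimates are the usual high-gain ones \cite{Guo,Cai}, and they are reproved here. What we have not found in earlier work is the choice of $S$ and its identity \eqref{key}.

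Section II states the problem. Section III proves the key lemma and the robustness theorem. Section IV treats the resilient algorithm. Section V gives an example, and Section VI concludes.

Notations: $\|\cdot\|$ is the Euclidean or spectral norm, $\col(\cdot)$ stacks vectors, and $\otimes$ is the Kronecker product. The kernel and range of a matrix are written $\ker$ and $\im$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. For $a>0$, an integrating factor gives the implication
\begin{equation}\label{cmp}
\dot v\le -av+p(t)\ \Longrightarrow\ \limsup_{t\to\infty}v\le\frac1a\limsup_{t\to\infty}p .
\end{equation}

\section{Problem formulation}
This section recalls the model of \cite{Cai}.

\subsection{Resource Allocation Problem}
Agent $i\in\{1,\ldots,N\}$ has a decision $x_i\in\mathbb{R}^n$, a cost $f_i$ and a resource $d_i\in\mathbb{R}^n$. The network has to solve
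\begin{equation}\label{op}
\min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N x_i=\sum_{i=1}^N d_i .
\end{equation}

\begin{assumption}\label{as1}
Every $f_i$ is continuously differentiable and $\mu$-strongly convex, $\mu>0$, and $\nabla f_i$ is $l$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as2}
Problem \eqref{op} has a minimizer $X^*$.
\end{assumption}

\subsection{Agent's Dynamics}
The decisions evolve by $\dot x_i=g_i(x_i)+u_i$, where $u_i$ is the control and $g_i$ is a nonlinear term. Throughout the paper, the communication graph is fixed, undirected and connected, with weights $a_{ij}$ and Laplacian $L$. The matrix $\bL=L\otimes I_n$ is symmetric and positive semidefinite. Its norm is denoted by $\rho_N$, and
\begin{equation*}
\im\bL=(\ker\bL)^\perp=\Big\{\col(v_1,\ldots,v_N):\sum_i v_i=0\Big\}.
\end{equation*}

\subsection{Distributed Resource Allocation Algorithm}
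Agent $i$ also keeps a multiplier $\lambda_i\in\mathbb{R}^n$ and an auxiliary state $z_i\in\mathbb{R}^n$. Put $\gamma_i=\col(x_i,\lambda_i,z_i)$ and
\begin{equation*}
\psi_i=\begin{bmatrix}
-\nabla f_i(x_i)-\lambda_i\\
-\sum_j a_{ij}(\lambda_i-\lambda_j+z_i-z_j)+x_i-d_i\\
\sum_j a_{ij}(\lambda_i-\lambda_j)
\end{bmatrix}.
\end{equation*}
When $g_i$ is known, the control cancels it, and the attack-free algorithm is $\dot\gamma_i=\psi_i$.

\subsection{Attack Model}
The attacker adds signals $u_i^a$, $\lambda_i^a$ and $z_i^a$ to the controls and to the exchanged variables. The algorithm becomes
\begin{equation}\label{att}
\dot\gamma_i=\psi_i+\kappa_i^a,\qquad
\kappa_i^a=\begin{bmatrix}
u_i^a\\
-\sum_j a_{ij}(\lambda_i^a-\lambda_j^a+z_i^a-z_j^a)\\
\sum_j a_{ij}(\lambda_i^a-\lambda_j^a)
\end{bmatrix}.
\end{equation}

\begin{assumption}\label{as3}
The signals $u_i^a$, $\lambda_i^a$, $z_i^a$ and their time derivatives are bounded.
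\end{assumption}

Below, $X$, $\Lambda$, $Z$, $d$ and $F(X)$ stack $x_i$, $\lambda_i$, $z_i$, $d_i$ and $\nabla f_i(x_i)$ over the agents. Likewise, $\gamma$ stacks the $\gamma_i$, $\kappa^a$ stacks the $\kappa_i^a$, and so on.

\section{Robustness of Distributed Resource Allocation Algorithm}
Every algorithm in this paper has the form $\dot\gamma_i=\psi_i+\nu_i$ for some locally bounded measurable input $\nu$. That is,
\begin{equation}\label{sys}
\begin{aligned}
\dot X&=-F(X)-\Lambda+\nu_X,\\
\dot\Lambda&=-\bL\Lambda-\bL Z+X-d+\nu_\Lambda,\\
\dot Z&=\bL\Lambda+\nu_Z,
\end{aligned}
\end{equation}
where $\nu_X,\nu_\Lambda,\nu_Z$ collect the three blocks of the $\nu_i$.

\subsection{Convergence}
The feasible set of \eqref{op} is $d+\im\bL$. Feasibility of $X^*$ therefore gives a $Z^*$ with $\bL Z^*=X^*-d$, and optimality gives $\Lambda^*:=-F(X^*)\in\ker\bL$. Let $\Pi$ be the orthogonal projection onto $\im\bL$, and set
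\begin{equation*}
\tX=X-X^*,\quad\tL=\Lambda-\Lambda^*,\quad\tZ=\Pi(Z-Z^*).
\end{equation*}
With $\phi=F(X)-F(X^*)$ and $\Pi\bL=\bL\Pi=\bL$, system \eqref{sys} gives
\begin{equation}\label{err}
\begin{aligned}
\dot{\tX}&=-\phi-\tL+\nu_X,\\
\dot{\tL}&=-\bL\tL-\bL\tZ+\tX+\nu_\Lambda,\\
\dot{\tZ}&=\bL\tL+\Pi\nu_Z .
\end{aligned}
\end{equation}
The error $\Theta=\col(\tX,\tL,\tZ)$ lies in $E=\mathbb{R}^{2Nn}\times\im\bL$. Define
\begin{equation*}
S=\tX+\tL+\bL\tZ,\qquad V=K\|\Theta\|^2+\|S\|^2,
\end{equation*}
where $K=(2+l)^2/\mu+\rho_N(1+\rho_N)^2+2+\rho_N^2$.

\begin{lemma}\label{lem}
Suppose that Assumptions \ref{as1}--\ref{as2} hold. There is an $\alpha>0$, depending only on $\mu$, $l$ and $\bL$, such that every solution of \eqref{sys} satisfies
\begin{equation}\label{iss}
\dot V\le-\alpha V+K(1+1/\alpha)\|\nu\|^2 .
\end{equation}
Consequently, with $c=\sqrt{1+\alpha}/\alpha$,
\begin{equation}\label{gain}
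\limsup_{t\to\infty}\|X-X^*\|\le c\,\limsup_{t\to\infty}\|\nu\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\mu\|\tX\|^2+\tL^T\bL\tL$. The skew-symmetric couplings in \eqref{err} cancel in $\Theta^T\dot\Theta$, and $\tX^T\phi\ge\mu\|\tX\|^2$. Hence
\begin{equation}\label{energy}
\Theta^T\dot\Theta\le-Q+\|\Theta\|\|\nu\| .
\end{equation}
Next, add the first two rows of \eqref{err} and $\bL$ times the third. The undissipated terms form $-\tL-\bL\tZ=\tX-S$, so
\begin{equation}\label{key}
\dot S+S=2\tX-\phi+(\bL-I)\bL\tL+\nu_X+\nu_\Lambda+\bL\nu_Z .
\end{equation}
Since $\|\phi\|\le l\|\tX\|$ and $\|\bL\tL\|^2\le\rho_N\tL^T\bL\tL$, the Cauchy--Schwarz inequality gives $\|\dot S+S\|^2\le K(Q+\|\nu\|^2)$. Together with \eqref{energy} and $2S^T\dot S\le\|\dot S+S\|^2-\|S\|^2$, this yields
\begin{equation}\label{dV}
\dot V\le-\big(KQ+\|S\|^2\big)+2K\|\Theta\|\|\nu\|+K\|\nu\|^2 .
\end{equation}

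The quadratic form $KQ+\|S\|^2$ is positive definite on $E$. Indeed, if it vanishes, then $\tX=0$, $\bL\tL=0$ and $\tL=-\bL\tZ$. Thus $\tL\in\ker\bL\cap\im\bL=\{0\}$, and then $\tZ\in\ker\bL\cap\im\bL=\{0\}$. As $V$ is also a quadratic form on the finite-dimensional space $E$, there is an $\alpha>0$ with $KQ+\|S\|^2\ge2\alpha V$ on $E$.

Inserting this and $2K\|\Theta\|\|\nu\|\le\alpha V+K\|\nu\|^2/\alpha$ into \eqref{dV} proves \eqref{iss}. Then \eqref{gain} follows from \eqref{cmp} and $K\|\tX\|^2\le V$.
\end{proof}

\begin{remark}
For $\nu=0$, \eqref{iss} gives exponential convergence to $X^*$, which is the result that \cite{Cai} imports from \cite{Yi}. The projection $\Pi$ is needed. Adding an element of $\ker\bL$ to $Z^*$ produces another equilibrium, so the unprojected error system, to which \cite{Cai} applies the converse theorem, is not asymptotically stable.
\end{remark}

\subsection{Robustness}
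\begin{theorem}[{cf.\ \cite[Theorem 1]{Cai}}]\label{th1}
Suppose that Assumptions \ref{as1}--\ref{as3} hold. Every solution of the attacked algorithm \eqref{att} satisfies
\begin{equation*}
\limsup_{t\to\infty}\|X-X^*\|\le c\,\sup_{t\ge0}\|\kappa^a(t)\| .
\end{equation*}
\end{theorem}

\begin{proof}
Take $\nu=\kappa^a$ in \eqref{gain}.
\end{proof}

\section{Resilient Distributed Resource Allocation Algorithm}
Now $g_i$ is unknown and is merged with the attack into $\kappa_i=\kappa_i^a+\col(g_i(x_i),0,0)$. The resilient algorithm and the ESO of \cite{Cai} are
\begin{equation}\label{res}
\begin{aligned}
\dot\gamma_i&=\psi_i+\kappa_i-\hat\kappa_i,\\
\dot{\hat\gamma}_i&=\psi_i+a_1h_1(\gamma_i-\hat\gamma_i),\\
\dot{\hat\kappa}_i&=a_2h_2(\gamma_i-\hat\gamma_i),
\end{aligned}
\end{equation}
where $a_1,a_2>0$. (In the notation of \cite{Cai}, $\psi_i=\hat\kappa_i+u_{io}$.) The first row is \eqref{sys} with $\nu=\kappa-\hat\kappa$, so it only remains to bound $\nu$.

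It is a standing assumption of \cite[Section IV]{Cai} that $\frac{d}{dt}g_i(x_i(t))$ exists and is bounded. With Assumption \ref{as3}, this means that for some $\delta$,
\begin{equation}\label{rate}
\|\dot\kappa(t)\|\le\delta,\qquad t\ge0 .
\end{equation}
As in \cite{Cai}, the notation $O(1/w_0)$ refers to a fixed $\delta$.

\subsection{Linear ESO Based Resilient Distributed Algorithm}
Take $h_1(v)=w_0v$ and $h_2(v)=w_0^2v$ with $w_0>0$, and let
\begin{equation*}
A=\begin{bmatrix}-a_1&1\\-a_2&0\end{bmatrix},\qquad M=\int_0^\infty\|e^{A\tau}\|\,d\tau .
\end{equation*}
The characteristic polynomial $s^2+a_1s+a_2$ is Hurwitz, so $M<\infty$. The main theorem follows.

\begin{theorem}[{cf.\ \cite[Theorem 2]{Cai}}]\label{th2}
Suppose that Assumptions \ref{as1}--\ref{as3} and \eqref{rate} hold. For all $a_1,a_2,w_0>0$ and every initial state, algorithm \eqref{res} with the linear ESO satisfies
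\begin{equation*}
\limsup_{t\to\infty}\|X-X^*\|\le\frac{cM\delta}{w_0}=O\Big(\frac1{w_0}\Big).
\end{equation*}
\end{theorem}

\begin{proof}
By \eqref{res}, the vector $\xi=\col(w_0(\gamma-\hat\gamma),\nu)$ obeys
\begin{equation}\label{xi}
\dot\xi=w_0(A\otimes I)\xi+\col(0,\dot\kappa).
\end{equation}
Variation of constants gives
\begin{equation*}
\|\nu(t)\|\le\|\xi(t)\|\le\|e^{w_0At}\|\|\xi(0)\|+M\delta/w_0 .
\end{equation*}
The first term on the right tends to zero. Apply \eqref{gain}.
\end{proof}

\begin{remark}
No solution escapes in finite time. On any bounded interval of existence, \eqref{xi} bounds $\xi$, \eqref{iss} bounds $\Theta$, and \eqref{rate} bounds $\kappa$. The only remaining component, $(I-\Pi)Z$, has the bounded derivative $(I-\Pi)\nu_Z$. The same reasoning applies to the estimates in the next two subsections.
\end{remark}

\subsection{Nonlinear ESO Based Resilient Distributed Algorithm}
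Take $a_1=w_0$ and $a_2=w_0^2$. The following condition, of the type used in \cite{Guo}, is \cite[Assumption 4]{Cai} with the auxiliary function $W_1$ replaced by its lower bound.

\begin{assumption}\label{as4}
There are a $C^1$ function $V_1$ and positive constants $l_1,l_2,l_3,l_5$ such that, for all $v=\col(v_1,v_2)\in\mathbb{R}^{6n}$,
\begin{gather*}
l_1\|v\|^2\le V_1(v)\le l_2\|v\|^2,\qquad\Big\|\frac{\partial V_1}{\partial v_2}\Big\|\le l_5\|v\|,\\
\frac{\partial V_1}{\partial v_1}\big(v_2-h_1(v_1)\big)-\frac{\partial V_1}{\partial v_2}h_2(v_1)\le-l_3\|v\|^2 .
\end{gather*}
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem 3]{Cai}}]\label{th3}
Suppose that Assumptions \ref{as1}--\ref{as4} and \eqref{rate} hold. For every $w_0>0$, every solution of \eqref{res} with the nonlinear ESO satisfies
\begin{equation*}
\limsup_{t\to\infty}\|X-X^*\|\le c\,\sqrt{\frac{l_2}{l_1}}\,\frac{l_5}{l_3}\,\frac{\delta}{w_0}.
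\end{equation*}
\end{theorem}

\begin{proof}
Let $\eta_i=\col(\eta_{i1},\eta_{i2})=\col(\gamma_i-\hat\gamma_i,\nu_i/w_0)$. Then
\begin{equation*}
\dot\eta_{i1}=w_0\big(\eta_{i2}-h_1(\eta_{i1})\big),\quad
\dot\eta_{i2}=-w_0h_2(\eta_{i1})+\dot\kappa_i/w_0 .
\end{equation*}
For $U=\sum_iV_1(\eta_i)$, Assumption \ref{as4} and Young's inequality give
\begin{equation*}
\dot U\le-w_0l_3\|\eta\|^2+\frac{l_5\delta}{w_0}\|\eta\|
\le-\frac{w_0l_3}{2l_2}U+\frac{l_5^2\delta^2}{2l_3w_0^3}.
\end{equation*}
By \eqref{cmp}, $\limsup_{t\to\infty}U\le l_2l_5^2\delta^2/(l_3^2w_0^4)$. Since $\|\nu\|^2\le w_0^2U/l_1$, the claim follows from \eqref{gain}.
\end{proof}

\subsection{Lipschitz Nonlinear Terms}
The results of \cite{Cai} are now proved, and this subsection is a supplement. Condition \eqref{rate} involves the trajectory, so it is useful to have a hypothesis that can be checked in advance. The next theorem covers, for instance, the choice $g_i(x_i)=\sin x_i$ simulated in \cite{Cai}.

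\begin{theorem}\label{th4}
Suppose that Assumptions \ref{as1}--\ref{as3} hold, $\|\dot\kappa^a\|\le\delta_a$, and every $g_i$ is globally $l_g$-Lipschitz. Fix $a_1,a_2>0$. There are $w^*,C>0$, independent of the attack and the initial state, such that \eqref{res} with the linear ESO and any $w_0\ge w^*$ satisfies
\begin{equation*}
\limsup_{t\to\infty}\|X-X^*\|\le C\delta_a/w_0 .
\end{equation*}
\end{theorem}

\begin{proof}
Let $P\succ0$ solve $PA+A^TP=-2I$, and put $U=\xi^T(P\otimes I)\xi$. By \eqref{xi} and Young's inequality,
\begin{equation*}
\dot U\le-w_0\|\xi\|^2+\|P\|^2\|\dot\kappa\|^2/w_0 .
\end{equation*}
By \eqref{err}, $\|\dot\kappa\|\le\delta_a+l_g\big((l+1)\|\Theta\|+\|\xi\|\big)$. Set $b=K(1+1/\alpha)$ and $H=V+2bU/w_0$. Adding \eqref{iss} and using $\|\nu\|\le\|\xi\|$, we get
\begin{equation*}
\dot H\le-\alpha V-b\|\xi\|^2+\frac{C_1}{w_0^2}\big(\delta_a^2+V+\|\xi\|^2\big),
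\end{equation*}
where $C_1$ depends only on $K,b,P,l,l_g$. If $C_1/w_0^2\le\frac12\min\{\alpha,b\}$ and $w_0\ge2\alpha\|P\|$, then $\dot H\le-\frac\alpha2H+C_1\delta_a^2/w_0^2$. Now use \eqref{cmp} and $K\|\tX\|^2\le H$.
\end{proof}

\section{An example}
The order $1/w_0$ in Theorem \ref{th2} cannot be improved. On any connected undirected graph, take $n=1$, $f_i(x_i)=x_i^2/2$, $d_i=0$ and $g_i=0$, so that $X^*=0$. Let $u_i^a=\sin t$ and $\lambda_i^a=z_i^a=0$, so that \eqref{rate} holds with $\delta=\sqrt N$. Use the linear ESO with $a_1=2$, $a_2=1$ and zero initial states.

All agents then follow the same trajectory, and the Laplacian terms vanish. By \eqref{sys} and \eqref{xi}, the transfer function from $u_i^a$ to $x_i$ is
\begin{equation*}
\frac{s}{s^2+s+1}\cdot\frac{s(s+2w_0)}{(s+w_0)^2}.
\end{equation*}
It is stable, and its first factor equals $1$ at $s=\sqrt{-1}$. Therefore
\begin{equation*}
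\limsup_{t\to\infty}\|X-X^*\|=\delta\,\frac{\sqrt{1+4w_0^2}}{1+w_0^2}\sim\frac{2\delta}{w_0}
\end{equation*}
as $w_0\to\infty$. Without the observer, the second factor is absent and the ultimate error equals $\delta$.

\section{Conclusions}
The convergence theorems of Cai, Nan and Gao have been derived from the energy inequality \eqref{energy}, the identity \eqref{key} and a standard observer estimate. The cancellation in \eqref{energy} uses the symmetry of the Laplacian, so the proof does not cover directed graphs. Whether a similar choice of $S$ helps in that setting is left open.

\begin{thebibliography}{11}
\bibitem{Yi}
P.~Yi, Y.~Hong, and F.~Liu, ``Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and application to economic dispatch of power systems,'' \emph{Automatica}, vol.~74, pp.~259--269, 2016.

\bibitem{Cai}
X.~Cai, X.~Nan, and B.~Gao, ``Resilient distributed resource allocation algorithm under false data injection attacks,'' arXiv:2212.02825, 2022.

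\bibitem{Han}
J.~Han, ``From PID to active disturbance rejection control,'' \emph{IEEE Trans. Ind. Electron.}, vol.~56, no.~3, pp.~900--906, 2009.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd~ed. Prentice Hall, 2002.

\bibitem{Kia}
S.~S. Kia, J.~Cort\'es, and S.~Mart\'inez, ``Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication,'' \emph{Automatica}, vol.~55, pp.~254--264, 2015.

\bibitem{Nian}
X.~Nian, F.~Li, and D.~Liu, ``Novel distributed algorithms design for nonsmooth resource allocation on weight-balanced digraphs,'' arXiv:2203.04783, 2022.

\bibitem{Li}
W.~Li, P.~J. Antsaklis, and H.~Lin, ``Primal-dual algorithm for distributed optimization: A dissipativity-based perspective,'' arXiv:2602.07196, 2026.

\bibitem{Qu}
G.~Qu and N.~Li, ``On the exponential stability of primal-dual gradient dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~1, pp.~43--48, 2019.

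\bibitem{Gokhale}
A.~Gokhale, A.~Davydov, and F.~Bullo, ``Contractivity of distributed optimization and Nash seeking dynamics,'' \emph{IEEE Control Syst. Lett.}, vol.~7, pp.~3896--3901, 2023.

\bibitem{Arcak}
M.~Arcak and A.~Teel, ``Input-to-state stability for a class of Lurie systems,'' \emph{Automatica}, vol.~38, pp.~1945--1949, 2002.

\bibitem{Guo}
B.-Z. Guo and Z.-L. Zhao, ``On the convergence of an extended state observer for nonlinear systems with uncertainty,'' \emph{Syst. Control Lett.}, vol.~60, no.~6, pp.~420--430, 2011.
\end{thebibliography}

\end{document}
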